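\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\Id}{{\mathbf1}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clL}{{\mathcal L}}
\newcommand{\clS}{{\mathcal S}}
\newcommand{\clU}{{\mathcal U}}
\newcommand{\clW}{{\mathcal W}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\fkK}{{\mathfrak K}}
\newcommand{\fkd}{{\mathfrak d}}
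\newcommand{\fkr}{{\mathfrak r}}
\newcommand{\bfy}{{\mathbf y}}
\newcommand{\rmL}{{\mathrm L}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
\newcommand{\rc}{{\mathrm{rc}}}
\newcommand{\loc}{{\mathrm{loc}}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Decay rates for parabolic equations with memory]{Output-based feedback for parabolic equations with memory: asymptotic stability for kernels of positive type and the optimal rate for Riesz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear nonautonomous parabolic equations with a Laplacian convolution memory term are controlled by the explicit observer-based feedback of Khan, Mahajan, and Rodrigues. For nonexponential kernels, this closed loop was only known to be Lyapunov stable. We take sufficiently many suitably placed actuators and sensors and sufficiently large gains, all independent of the kernel. We show that the closed loop is then asymptotically stable for every locally integrable kernel of positive type, and that it inherits every integrable subexponential decay rate of such a kernel or of its resolvent. If the kernel~$k$ is completely monotone and regularly varying with negative index, the resulting rate is~$k(t)/(1+\int_0^tk)^2$. For the Riesz kernel~$t^{\gamma-1}$, $0<\gamma<1$, it is~$t^{-1-\gamma}$. For these kernels the rate is optimal: outside a meagre set of initial states, no control vanishing on a fixed ball gives a faster decay. The reaction and convection coefficients are only assumed to be bounded.
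\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
We ask how fast a control can drive to zero the state of the system
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\partial}{\partial t}y=(\nu\Delta-\Id)y-ay-b\cdot\nabla y+\eta\int_0^t\fkK(t-s)\Delta y(s)\,\rmd s+{\textstyle\sum\limits_{j=1}^{M_\sigma}}u_j(t)1_{\omega^j},\label{sys-a}\\
&\mathfrak By|_{\partial\Omega}=0,\qquad y(0)=y_0,\label{sys-b}\\
&w_i(t)\coloneqq\int_{\omega_{\rm m}^i}y(x,t)\,\rmd x,\qquad1\le i\le S_\varsigma,
\end{align}
\end{subequations}
with input~$u$ and output~$w$. Here~$\Omega\subset\bbR^d$ is a bounded Lipschitz domain, $\nu$ and~$\eta$ are positive constants, $a(x,t)\in\bbR$ and~$b(x,t)\in\bbR^d$ are essentially bounded, and~$\mathfrak B$ stands for Dirichlet or Neumann conditions. The supports~$\omega^j\subset\Omega$ of the actuators are pairwise disjoint, and so are the supports~$\omega^i_{\rm m}\subset\Omega$ of the sensors. They form periodic patterns with periods~$1/M$ and~$1/S$, described in Section~\ref{ssec:sat-F}. The memory kernel has the form
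\begin{equation}\label{kernel}
\fkK(t)=\rme^{-\delta t}k(t),\qquad\delta\ge0,
\end{equation}
where~$k$ is locally integrable and of positive type (Assumption~\ref{ass:k}). Two examples are the exponential kernel, with~$k=1$ and~$\delta=\gamma>0$, and the weakly singular Riesz kernel
\begin{equation}\label{riesz}
\fkK(t)=t^{\gamma-1},\qquad0<\gamma<1,\qquad\delta=0.
\end{equation}

Khan, Mahajan, and Rodrigues~\cite[Thm.~3.1]{KMR} proved that an explicit dynamic output-based feedback makes~\eqref{sys} Lyapunov stable, and that it gives exponential decay with rate~$\gamma$ for the exponential kernel. For other kernels, in particular for~\eqref{riesz}, they asked whether the closed loop is asymptotically stable and whether it has a decay rate~\cite[Sects.~6.1 and~8.1]{KMR}. In their simulations with~\eqref{riesz}, the decay is slow and is not improved by more actuators and sensors. We answer both questions and explain this observation.

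\subsection{Dynamic output-based feedback and its decay rate}
Let~$H=\rmL^2(\Omega)$, $B=-\Delta$, $A=\nu B+\Id$, and~$A_\rc=a\Id+b\cdot\nabla$. Let~$P_{\clU_M}$ and~$P_{\clW_S}$ be the orthogonal projections in~$H$ onto the spans of the actuators and of the sensors. For gains~$\lambda_1,\lambda_2\ge0$ we put
\begin{equation}\label{F12}
F_1\coloneqq\lambda_1P_{\clU_M},\qquad F_2\coloneqq\lambda_2P_{\clW_S}.
\end{equation}
As in~\cite{KMR}, the control forcing is~$-F_1\widehat y$, where~$\widehat y$ is the state of the Luenberger observer
\[
\dot{\widehat y}=-A\widehat y-A_\rc\widehat y-\eta\fkK*B\widehat y-F_1\widehat y-F_2(\widehat y-y).
\]
The term~$F_2y$ is determined by the output~$w$. In terms of the error~$z\coloneqq\widehat y-y$, the closed loop is
\begin{subequations}\label{CL}
\begin{align}
\dot y&=-Ay-A_\rc y-\eta\fkK*By-F_1y-F_1z,&y(0)&=y_0,\\
\dot z&=-Az-A_\rc z-\eta\fkK*Bz-F_2z,&z(0)&=z_0.
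\end{align}
\end{subequations}
Its decay turns out to be governed by the \emph{resolvent}~$r$, the locally integrable solution of
\begin{equation}\label{resolvent}
r+\kappa k*r=\kappa k,\qquad\kappa\coloneqq\eta/\nu.
\end{equation}
Equivalently, the operators~$\Id+\kappa k*$ and~$\Id-r*$ are inverse to each other.

\begin{mainresult}
Fix~$\delta\ge0$. For all large enough~$M$, $S$, $\lambda_1$, and~$\lambda_2$, with thresholds independent of~$\eta$ and~$k$, the following holds for every locally integrable~$k$ of positive type.
\begin{enumerate}
\item[\rm(i)] The quantity~$\rme^{\delta t}\norm{(z,y)(t)}{H\times H}$ is bounded by~$C\norm{(z_0,y_0)}{H\times H}$ and tends to zero.
\item[\rm(ii)] If~$k$ or~$r$ is~$O(\rho)$ for a subexponential rate~$\rho$ (Definition~\ref{def:rate}), then
\begin{equation}\label{goal}
\norm{(z,y)(t)}{H\times H}\le C\rme^{-\delta t}\rho(t)\norm{(z_0,y_0)}{H\times H},\qquad t\ge0.
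\end{equation}
\item[\rm(iii)] If~$k$ is completely monotone and regularly varying with negative index, then~\eqref{goal} holds with
\begin{equation}\label{rhok}
\rho(t)=\rho_k(t)\coloneqq\frac{k(1+t)}{\bigl(1+\int_0^{1+t}k(s)\,\rmd s\bigr)^2}.
\end{equation}
If, in addition, some ball in~$\Omega$ meets no actuator, then for all~$y_0$ outside a meagre subset of~$H$, every locally square integrable input~$u$ in~\eqref{sys} gives
\[
\limsup_{t\to\infty}\frac{\rme^{\delta t}\norm{y(t)}{H}}{\rho_k(t)}>0.
\]
\end{enumerate}
\end{mainresult}

The precise statements are Theorems~\ref{thm:stab} and~\ref{thm:opt} and Corollary~\ref{cor:sharp}. The lower bound covers open-loop inputs computed with full knowledge of~$y_0$, $a$, and~$b$. Table~\ref{tab} lists some cases. Among the kernels~$(1+t)^{-p}$ the decay is slowest for~$p=1$; for~$p<1$, a longer memory gives a faster decay.

\begin{table}[ht]
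\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|l}
kernel $k(t)$&&order of $\rho_k(t)$\\\hline
$t^{\gamma-1}$&$0<\gamma<1$&$t^{-1-\gamma}$\\
$(1+t)^{-p}$&$0<p<1$&$t^{p-2}$\\
$(1+t)^{-1}$&&$t^{-1}(\log t)^{-2}$\\
$(1+t)^{-p}$&$p>1$&$t^{-p}$\\
$\exp(-t^{\beta})$&$0<\beta<1$&$\exp(-t^\beta)$
\end{tabular}
\medskip
\caption{Optimal rates given by Corollary~\ref{cor:sharp}.}\label{tab}
\end{table}

\begin{remark}
As printed, \cite[Eq.~(3.1a)]{KMR} contains an exponential factor for general kernels. We read this as a misprint. Its proof and~\cite[Rem.~2.5 and Sect.~6.1]{KMR} give only Lyapunov stability, and~(iii) excludes exponential decay for~\eqref{riesz}.
\end{remark}

\subsection{Literature review}
The feedback and the observer are taken from~\cite{KMR}, which builds on the projection-based designs in~\cite{KR,Rod}; see also~\cite{AT}. The use of positivity of the kernel in the energy estimate for~\eqref{CL} comes from~\cite{KMR} as well.

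Exponential stabilization of autonomous equations with memory is studied in~\cite{DL,Mun}. For the exponential kernel and the Dirichlet Laplacian, state feedback reaches every rate below~$\gamma+\eta/\nu$ under a Hautus condition, and finite-rank feedback cannot go further~\cite{AM,SAMN}; advection is added in~\cite{SN}. Our concern is with kernels for which the decay is not purely exponential.

For uncontrolled equations, asymptotic stability under positivity conditions goes back to~\cite{MW,NS}. Polynomial decay for the autonomous heat equation with a summable kernel is proven in~\cite{MM}. Exact subexponential rates for scalar convolution equations are found in~\cite{AR}, and sharp rates for subdiffusion equations with rough coefficients in~\cite{VZ}. Two-sided rates for autonomous second-order systems with completely monotone memory were recently obtained in~\cite{Bom}, by operator-valued Wiener inversion. System~\eqref{CL} is not a convolution equation, since~$A_\rc$ depends on time, and its kernel need not be summable.

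The closest precedent that we know for our lower bound is~\cite{HW}. There, boundary feedback is shown not to accelerate the decay of a viscoelastic solid with algebraically decaying memory, when creep modes dominate. Obstructions to controllability of the heat equation with memory are given in~\cite{IP,GI}.

Our proofs use three known tools. Rewriting an equation through the resolvent of its kernel is a device of MacCamy~\cite{Mac}. The preservation of off-diagonal decay under inversion is a noncommutative form of Wiener's lemma~\cite{BP,Bas,Jaf,KB}. The calculus of subexponential sequences goes back to~\cite{CNW}. Lemmas~\ref{lem:seq} and~\ref{lem:wiener} are variants of the last two. The main new steps are the inversion in Proposition~\ref{prop:green}, which turns the energy estimate into a sharp decay estimate, and the localization argument in Section~\ref{sec:opt}.

\subsection{Outline of paper and notation}
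Section~\ref{sec:assum} lists the abstract assumptions, under which the upper bounds are proven in Section~\ref{sec:stab}. They are verified for~\eqref{sys} in Section~\ref{sec:sat}. The lower bounds are proven in Section~\ref{sec:opt}. Static feedback is treated in Section~\ref{sec:static}, and Section~\ref{sec:final} contains final remarks.

We write~$\bbN=\{0,1,\dots\}$, $\bbR_+=(0,\infty)$, and~$I_n=(n,n+1)$. The subscript~``loc'' refers to compact subsets of~$[0,\infty)$. The symbols~$O$, $o$, and~$\sim$ refer to large values of the argument. Convolutions are~$(f*g)(t)=\int_0^tf(t-s)g(s)\,\rmd s$ for functions and~$(p*q)_n=\sum_{j=0}^np_jq_{n-j}$ for sequences. Terms with a negative index are zero, and~$\norm q1\coloneqq\sum_n|q_n|$. The constant~$C$ may change from line to line.

A function~$k$ is \emph{completely monotone} if~$(-1)^jk^{(j)}\ge0$ on~$\bbR_+$ for all~$j\in\bbN$. A positive function~$k$ is \emph{regularly varying} with index~$-p$ if~$k(st)/k(t)\to s^{-p}$ as~$t\to\infty$, for all~$s>0$. A set is \emph{meagre} if it is a countable union of nowhere dense sets.

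\section{Assumptions}\label{sec:assum}
From now on~\eqref{CL} is an abstract system in a triple~$V\subset H\subset V'$ of real separable Hilbert spaces, with duality pairing~$\langle\cdot,\cdot\rangle$ and with~$\fkK$ as in~\eqref{kernel}.

\begin{assumption}\label{ass:A}
The space~$V$ is densely and compactly embedded in~$H$. The operator~$B\in\clL(V,V')$ is symmetric and nonnegative, and~$A=\nu B+\Id$ satisfies~$\langle Ah,h\rangle=\norm hV^2$ for~$h\in V$.
\end{assumption}

Then~$H$ has an orthonormal basis of eigenvectors of~$B$, and the nonzero eigenvalues stay away from zero. Let~$\Pi$ be the orthogonal projection in~$H$ onto~$(\ker B)^\perp$. Expansion in that basis gives~$\norm h{V'}\le\norm hH\le\norm hV$ and
\begin{equation}\label{Pi}
B\Pi=B,\qquad\norm{\Pi h}V\le\norm hV,\qquad\norm{\Pi h}V\le C\norm{Bh}{V'}.
\end{equation}

\begin{assumption}\label{ass:rc}
The map~$A_\rc\colon\bbR_+\to\clL(V,V')$ is weakly measurable, and
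\[
|\langle A_\rc(t)h,g\rangle|\le C_\rc\bigl(\norm hV\norm gH+\norm hH\norm gV\bigr)\quad\text{for all }h,g\in V\text{ and almost all }t>0.
\]
\end{assumption}

\begin{assumption}\label{ass:F}
With~$\zeta\coloneqq8C_\rc^2+2\delta$, the operators~$F_1,F_2\in\clL(H)$ satisfy
\[
\norm hV^2+2(F_ih,h)_H\ge\zeta\norm hH^2\quad\text{for all }h\in V,\quad i\in\{1,2\}.
\]
\end{assumption}

This is the inequality in~\cite[Assum.~2.3]{KMR}, for one value of its parameter. It involves neither~$\eta$ nor~$k$.

\begin{assumption}\label{ass:k}
The real function~$k\in\rmL^1_\loc$ is of positive type, that is, $\int_0^\tau f\,(k*f)\,\rmd t\ge0$ for all~$\tau>0$ and all real~$f\in\rmL^2(0,\tau)$.
\end{assumption}

Expanding again in eigenvectors, we obtain
\begin{equation}\label{pos}
\int_0^\tau\langle k*B\xi,\xi\rangle\,\rmd t\ge0\quad\text{for all }\xi\in\rmL^2(0,\tau;V).
\end{equation}

\begin{definition}\label{def:rate}
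A \emph{subexponential rate} is an integrable nonincreasing function~$\rho\colon[0,\infty)\to\bbR_+$ whose values~$\rho_n\coloneqq\rho(n)$ satisfy
\begin{equation}\label{subexp}
\lim_{n\to\infty}\frac{\rho_{n+1}}{\rho_n}=1,\qquad\lim_{J\to\infty}\limsup_{n\to\infty}\Sigma_J(n)=0,\quad\text{where}\quad\Sigma_J(n)\coloneqq\sum_{j=J}^{n-J}\frac{\rho_j\rho_{n-j}}{\rho_n}.
\end{equation}
For a nonnegative sequence~$q$ we then write~$[q]\coloneqq\limsup_{n\to\infty}q_n/\rho_n$.
\end{definition}

By the first condition, $[q]=0$ whenever~$q$ decays exponentially.

\begin{remark}\label{rem:rates}
Every integrable, nonincreasing, regularly varying~$\rho\colon[0,\infty)\to\bbR_+$ is a subexponential rate. Indeed, $\rho(sn)\le\rho_{n+1}\le\rho_n$ for each~$s>1$ and large~$n$, and~$\Sigma_J(n)\le2\rho(n/2)\rho_n^{-1}\sum_{j\ge J}\rho_j$. The function~$\rho(t)=\exp(-t^\beta)$, $0<\beta<1$, is another example. For~$j\le n/2$ we have~$n^\beta-(n-j)^\beta\le\beta j^\beta$, so that~$\rho_j\rho_{n-j}/\rho_n\le\exp(-(1-\beta)j^\beta)$.
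\end{remark}

\section{Stability and decay of the closed-loop system}\label{sec:stab}
A weak solution is a solution~$\xi\in\rmL^2_\loc(\bbR_+;V)$ with~$\dot\xi\in\rmL^2_\loc(\bbR_+;V')$. It is continuous in~$H$, and we measure it on~$I_n$ by the energy norm
\[
\|\xi\|_n\coloneqq\sup_{t\in I_n}\norm{\xi(t)}H+\norm\xi{\rmL^2(I_n;V)}.
\]
The same notation is used for pairs.

\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{ass:A}--\ref{ass:k}, system~\eqref{CL} has a unique weak solution for each~$(z_0,y_0)\in H\times H$. The function~$\bfy(t)\coloneqq\rme^{\delta t}(z,y)(t)$ has the following properties.
\begin{enumerate}
\item[\rm(a)] We have~$\norm{\bfy(t)}{H\times H}\le C\norm{\bfy(0)}{H\times H}$ for~$t\ge0$, and~$\norm{\bfy(t)}{H\times H}\to0$ as~$t\to\infty$.
\item[\rm(b)] If~$r\in\rmL^1(\bbR_+)$, there is a summable sequence~$\Theta$ such that
\begin{equation}\label{est-Theta}
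\|\bfy\|_n\le\Theta_n\norm{\bfy(0)}{H\times H}\quad\text{for all }n\in\bbN.
\end{equation}
If~$r$ decays exponentially, then~$\Theta$ does too.
\item[\rm(c)] If~$r=O(\rho)$ or~$k=O(\rho)$ for a subexponential rate~$\rho$, then~\eqref{est-Theta} holds with~$\Theta_n=C\rho_n$. In particular, \eqref{goal} holds.
\end{enumerate}
Here~$C$ and~$\Theta$ do not depend on the initial states, and they depend on~$A_\rc$ only through~$C_\rc$.
\end{theorem}

For the exponential kernel we have~$k=1$, $\delta=\gamma$, and~$r(t)=\kappa\rme^{-\kappa t}$. Hence~(b) recovers the exponential decay in~\cite{KMR}, with some rate strictly larger than~$\gamma$. We prove the theorem in Section~\ref{ssec:proof}.

\subsection{Sequences and causal operators}
In this subsection~$\rho$ is a subexponential rate.

\begin{lemma}\label{lem:seq}
Let~$p$, $q$, and~$x$ be sequences of nonnegative real numbers with~$[p]<\infty$ and~$[q]<\infty$.
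\begin{enumerate}
\item[\rm(i)] If~$[x]<\infty$, then~$[q*x]\le\norm q1[x]+\norm x1[q]$.
\item[\rm(ii)] If~$x\le p+q*x$ and~$\norm q1<1$, then~$[x]<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let~$C_q\coloneqq\sup_nq_n/\rho_n$ and~$m_n\coloneqq\max_{j\le n}x_j/\rho_j$. For~$n\ge2J$,
\begin{equation}\label{split}
\frac{(q*x)_n}{\rho_n}\le\sum_{j<J}q_j\frac{x_{n-j}}{\rho_n}+C_qm_n\Sigma_J(n)+\sum_{j<J}x_j\frac{q_{n-j}}{\rho_n}.
\end{equation}
For~(i), let first~$n\to\infty$ and then~$J\to\infty$, and use~\eqref{subexp}.

For~(ii), choose~$J$ and~$\vartheta<1$ with~$\norm q1+C_q\limsup_n\Sigma_J(n)<\vartheta$. For large~$n$, the first two terms on the right of~\eqref{split} add up to at most~$\vartheta m_n$. The third is bounded in~$n$. Thus~$x_n/\rho_n\le C+\vartheta m_n$ for all~$n$. Since~$m_n$ is nondecreasing, $m_n\le C+\vartheta m_n$, and so~$m_n$ is bounded.
\end{proof}

We call a bounded operator~$T$ on~$\rmL^2(\bbR_+;V)$ \emph{causal} if~$1_{I_i}T1_{I_j}=0$ for~$i<j$. Its \emph{envelope} is the sequence of operator norms
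\[
\env(T)_n\coloneqq\sup_{j\in\bbN}\bigl|1_{I_{j+n}}T1_{I_j}\bigr|,\qquad n\in\bbN.
\]
For causal operators, $\env(TT')\le\env(T)*\env(T')$. Convolution with~$f\in\rmL^1(\bbR_+)$ satisfies
\begin{equation}\label{env-conv}
\env(f*)_n\le\int_{\max\{n-1,0\}}^{n+1}|f|\,\rmd t,
\end{equation}
by Young's inequality. Applying it to a function that is constant on~$I_0$ and zero elsewhere gives
\begin{equation}\label{env-low}
\env(f*)_n\ge f(n+1)\quad\text{for }n\ge1,\text{ if $f$ is nonnegative and nonincreasing.}
\end{equation}

To obtain constants that are uniform in~$A_\rc$, we allow~$T$ to be a uniformly bounded \emph{family} of operators. Products and inverses are then taken member by member, while norms and envelopes include the supremum over the family. The families with a given index set form a unital Banach algebra.

\begin{lemma}\label{lem:wiener}
Let~$T$ be a uniformly bounded family of causal operators with summable envelope. Suppose that the inverses~$G=T^{-1}$ exist, are causal, and are uniformly bounded. Then~$\env(G)$ is summable. Moreover, each of the following properties passes from~$\env(T)$ to~$\env(G)$: exponential decay, being~$O(\rho_n)$, and being~$o(\rho_n)$.
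\end{lemma}
\begin{proof}
We complexify and use the Bochner--Phillips theorem~\cite{BP}: if a function on the unit circle with values in a unital Banach algebra has an absolutely convergent Fourier series and is invertible at every point, then its pointwise inverse has an absolutely convergent Fourier series.

Let~$T^{(n)}\coloneqq\sum_j1_{I_{j+n}}T1_{I_j}$, which has norm~$\env(T)_n$, and define~$G^{(n)}$ likewise. For~$|s|=1$ let~$U_s$ be the unitary operator of multiplication by~$\sum_js^j1_{I_j}$. Comparing blocks, we see that
\[
U_sTU_s^{-1}=\sum_{n\ge0}s^nT^{(n)},
\]
and that the $n$th Fourier coefficient of the inverse~$U_sGU_s^{-1}$ is~$G^{(n)}$. Hence~$\env(G)$ is summable. If~$\env(T)$ decays exponentially, the series above is holomorphic and invertible in an annulus around the unit circle. The Laurent coefficients~$G^{(n)}$ of its inverse then decay exponentially.

For the other two properties we truncate the inverse (cf.~\cite[Lem.~3.7]{Bom} for convolutions). Put~$G_N\coloneqq\sum_{n\le N}G^{(n)}$ and
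\[
Q\coloneqq\Id-G_NT=(G-G_N)T.
\]
By the second expression, we can fix~$N$ with~$\norm{\env(Q)}1<1$. By the first, $[\env(Q)]\le C[\env(T)]$. The identity~$G=G_N+QG$ gives
\[
\env(G)\le\env(G_N)+\env(Q)*\env(G),
\]
where~$\env(G_N)$ has finite support. If~$[\env(T)]<\infty$, Lemma~\ref{lem:seq}(ii) yields~$[\env(G)]<\infty$. If~$[\env(T)]=0$, Lemma~\ref{lem:seq}(i) then yields~$[\env(G)]\le\norm{\env(Q)}1[\env(G)]$, so~$[\env(G)]=0$.
\end{proof}

\subsection{A coercive equation with memory}\label{ssec:model}
Let Assumptions~\ref{ass:A} and~\ref{ass:k} hold, and fix~$c,C_0>0$. We consider all weakly measurable~$\clA\colon\bbR_+\to\clL(V,V')$ such that
\begin{equation}\label{coercive}
\langle\clA(t)h,h\rangle\ge c\norm hV^2,\qquad\norm{\clA(t)h}{V'}\le C_0\norm hV,
\end{equation}
for all~$h\in V$ and almost all~$t$. The constants in this subsection are uniform over this class. We study
\begin{equation}\label{model}
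\dot\xi+\clA\xi+\eta k*B(\xi+g)=f,\qquad\xi(0)=\xi_0,
\end{equation}
with~$\xi_0\in H$, $f\in\rmL^2_\loc(\bbR_+;V')$, and~$g\in\rmL^2_\loc(\bbR_+;V)$. The datum~$g$ will be needed in Section~\ref{sec:opt}.

Let~$E(\xi_0,f)$ be the weak solution of the memoryless equation~$\dot\xi+\clA\xi=f$, $\xi(0)=\xi_0$, and let~$Ef\coloneqq E(0,f)$. This solution satisfies
\begin{equation}\label{E-energy}
\tfrac\rmd{\rmd t}\norm\xi H^2+c\norm\xi V^2\le c^{-1}\norm f{V'}^2.
\end{equation}
With~$\epsilon_n\coloneqq\rme^{-cn/2}$, Gronwall's inequality and integration over~$I_n$ give
\begin{equation}\label{E-decay}
\|E(\xi_0,f)\|_n\le C\Bigl(\epsilon_n\norm{\xi_0}H+\sum_{j\le n}\epsilon_{n-j}\norm f{\rmL^2(I_j;V')}\Bigr).
\end{equation}

Equation~\eqref{model} says that~$\xi=E(\xi_0,f-\eta k*B(\xi+g))$. On~$(0,\tau)$, use~$\rmL^2$ norms with the weight~$\rme^{-2\mu t}$, $\mu\ge0$. By~\eqref{E-energy} the norm of~$E$ is at most~$c^{-1}$, whereas the norm of~$k*$ is at most~$\int_0^\tau\rme^{-\mu t}|k|\,\rmd t$, which tends to zero as~$\mu\to\infty$. By the contraction principle, \eqref{model} has a unique weak solution. If~$g=0$, testing with~$2\xi$ and using~\eqref{pos} gives
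\begin{equation}\label{energy}
\norm{\xi(t)}H^2+c\int_0^t\norm\xi V^2\,\rmd s\le\norm{\xi_0}H^2+c^{-1}\int_0^t\norm f{V'}^2\,\rmd s.
\end{equation}

\begin{proposition}\label{prop:asym}
If~$f=0$ and~$g=0$, the solution of~\eqref{model} satisfies~$\norm{\xi(t)}H\to0$ as~$t\to\infty$.
\end{proposition}
\begin{proof}
By~\eqref{energy}, $\xi\in\rmL^2(\bbR_+;V)$. It therefore suffices to show that~$\xi$ is uniformly continuous in~$H$.

We have~$\dot\xi+A\xi+\eta k*B\xi=\varphi$, where~$\varphi\coloneqq(A-\clA)\xi\in\rmL^2(\bbR_+;V')$. Extend~$\xi$ and~$\varphi$ by zero to negative times. For~$\sigma>0$, the difference~$\Xi(t)\coloneqq\xi(t+\sigma)-\xi(t)$ solves
\[
\dot\Xi(t)+A\Xi(t)+\eta\int_{-\sigma}^tk(t-s)B\Xi(s)\,\rmd s=\varphi(t+\sigma)-\varphi(t)
\]
on~$(-\sigma,0)$ and on~$(0,\infty)$. Its one-sided limits are~$\Xi(-\sigma+)=\xi_0$, $\Xi(0-)=\xi(\sigma)$, and~$\Xi(0+)=\xi(\sigma)-\xi_0$. Test with~$2\Xi$, integrate over~$(-\sigma,0)$ and~$(0,t)$, and add. The memory terms add up to a nonnegative quantity, by~\eqref{pos} translated to~$(-\sigma,t)$. Hence, for all~$t>0$,
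\[
\norm{\Xi(t)}H^2\le\norm{\xi_0}H^2-\norm{\xi(\sigma)}H^2+\norm{\xi(\sigma)-\xi_0}H^2+\norm{\varphi(\cdot+\sigma)-\varphi}{\rmL^2(\bbR;V')}^2.
\]
The right-hand side does not depend on~$t$ and tends to zero as~$\sigma\to0$.
\end{proof}

\begin{proposition}\label{prop:green}
Let~$r\in\rmL^1(\bbR_+)$ and~$\fkr\coloneqq\env(r*)$. There is a summable sequence~$\Theta$ such that, for all~$\clA$ as in~\eqref{coercive} and all data, the solution of~\eqref{model} satisfies
\begin{equation}\label{green}
\|\xi\|_n\le\Theta_n\norm{\xi_0}H+\sum_{j\le n}\Theta_{n-j}\bigl(\norm f{\rmL^2(I_j;V')}+\norm g{\rmL^2(I_j;V)}\bigr).
\end{equation}
If~$\fkr$ decays exponentially, so does~$\Theta$. If~$[\fkr]<\infty$ for a subexponential rate, then~$[\Theta]<\infty$.
\end{proposition}
\begin{proof}
\emph{Step 1: change of unknown.} On~$\rmL^2_\loc(\bbR_+;V)$ define
\[
Rv\coloneqq r*\Pi v,\qquad T\coloneqq\Id-R+\nu EBR.
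\]
In the weighted norms used above, $R$ is small for large~$\mu$. Thus~$T$ is bijective on every~$\rmL^2(0,\tau;V)$, and it has a causal inverse on~$\rmL^2_\loc(\bbR_+;V)$. We claim that the solution of~\eqref{model} is
\begin{equation}\label{repr}
\xi=E(\xi_0,f-\nu BRv),\qquad\text{where}\quad Tv=E(\xi_0,f)+g.
\end{equation}
Indeed, \eqref{repr} implies~$\xi+g=v-Rv$. By~\eqref{resolvent} and~\eqref{Pi},
\[
\eta k*B(\xi+g)=\nu B\bigl((\kappa k-\kappa k*r)*\Pi v\bigr)=\nu BRv,
\]
which proves the claim.

We next bound~$T^{-1}$ on~$\rmL^2(\bbR_+;V)$. Write~$r=r_1+r_2$, with~$r_1\in C_c^\infty(\bbR_+)$ and~$\norm{r_2}{\rmL^1}\le\frac12$, and split~$R=R_1+R_2$ accordingly. In Steps~2 and~3, $\|\cdot\|$ and~$\|\cdot\|'$ denote the norms of~$\rmL^2(0,\tau;V)$ and~$\rmL^2(0,\tau;V')$, and the constants do not depend on~$\tau$.

\emph{Step 2: the equation~$Tv=Ef$.} Put~$m\coloneqq Rv$. By Step~1, $\xi=v-m$ solves~\eqref{model} with~$\xi_0=0$ and~$g=0$. Hence~$\|\xi\|\le C\|f\|'$ by~\eqref{energy}. We also have~$\nu Bm=f-\clA\xi-\dot\xi$. Convolving with~$r_1$ and integrating by parts, we find
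\[
\nu BR_1m=r_1*(f-\clA\xi)-\dot r_1*\xi.
\]
By the last inequality in~\eqref{Pi}, $\|R_1m\|\le C\|f\|'$. Now~$m=R\xi+R_1m+R_2m$ and~$\|R_2m\|\le\frac12\|m\|$. Therefore~$\|m\|\le C\|f\|'$, and so~$\|v\|\le C\|f\|'$.

\emph{Step 3: the equation~$Tv=g$.} Let~$h\coloneqq(\Id-R_2)^{-1}g$, so that~$\|h\|\le2\|g\|$ and
\[
T(v-h)=R_1h-\nu EBRh.
\]
The function~$R_1h$ vanishes at~$t=0$ and has derivative~$\dot r_1*\Pi h$. Consequently
\[
T(v-h)=Ef,\qquad\text{with}\quad f\coloneqq\dot r_1*\Pi h+\clA R_1h-\nu BRh,\qquad\|f\|'\le C\|g\|.
\]
Step~2 gives~$\|v\|\le C\|g\|$. Letting~$\tau\to\infty$, we conclude that~$T^{-1}$ is bounded on~$\rmL^2(\bbR_+;V)$, uniformly in~$\clA$.

\emph{Step 4: decay.} Regard~$T$ as a family indexed by~$\clA$. By~\eqref{E-decay},
\[
\env(T-\Id)\le C\,\epsilon*\fkr,
\]
and~$\fkr$ is summable by~\eqref{env-conv}. So Lemma~\ref{lem:wiener} applies to~$T$. Let~$\fkd_n\coloneqq\norm f{\rmL^2(I_n;V')}+\norm g{\rmL^2(I_n;V)}$, with~$\norm{\xi_0}H$ added when~$n=0$. From~\eqref{repr} and~\eqref{E-decay} we get
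\[
\norm{Rv}{\rmL^2(I_n;V)}\le C\bigl(\fkr*\env(T^{-1})*\epsilon*\fkd\bigr)_n.
\]
A second use of~\eqref{E-decay} gives~\eqref{green}, with
\[
\Theta\coloneqq C\bigl(\epsilon+\epsilon*\fkr*\env(T^{-1})*\epsilon\bigr).
\]
The stated properties of~$\Theta$ follow from Lemmas~\ref{lem:seq}(i) and~\ref{lem:wiener}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{ssec:proof}
Let~$\clA_i\coloneqq A+A_\rc+F_i-\delta\Id$. By Assumptions~\ref{ass:rc} and~\ref{ass:F},
\[
2\langle\clA_ih,h\rangle\ge\norm hV^2+8C_\rc^2\norm hH^2-4C_\rc\norm hV\norm hH\ge\tfrac12\norm hV^2.
\]
Put~$\theta\coloneqq1+4\norm{F_1}{\clL(H)}$ and~$\xi(t)\coloneqq\rme^{\delta t}(\theta z,y)(t)$. By~\eqref{kernel}, system~\eqref{CL} is equivalent to~\eqref{model} in the product spaces, with~$f=0$, $g=0$, $B$ acting componentwise, and
\[
\clA=\begin{pmatrix}\clA_2&0\\\theta^{-1}F_1&\clA_1\end{pmatrix}.
\]
Since~$\theta^{-1}|(F_1h_1,h_2)_H|\le\frac18(\norm{h_1}V^2+\norm{h_2}V^2)$, condition~\eqref{coercive} holds with~$c=\frac18$ and with~$C_0$ depending on~$A_\rc$ only through~$C_\rc$.

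Well-posedness and~(a) now follow from Section~\ref{ssec:model}, namely from~\eqref{energy} and Proposition~\ref{prop:asym}. Proposition~\ref{prop:green} and~\eqref{env-conv} give~(b), and they give~(c) when~$r=O(\rho)$.

Suppose that~$k=O(\rho)$. Then~$k\in\rmL^1(\bbR_+)$, and since~$k$ is of positive type its Laplace transform satisfies~$\operatorname{Re}\widehat k\ge0$ in the closed right half-plane~\cite{NS}. Thus~$1+\kappa\widehat k$ has no zero there. By the Paley--Wiener theorem~\cite[Ch.~2, Thm.~4.1]{GLS}, this implies~$r\in\rmL^1(\bbR_+)$. So~$\Id+\kappa k*$ has the bounded causal inverse~$\Id-r*$. Lemma~\ref{lem:wiener} gives~$[\fkr]<\infty$, and Proposition~\ref{prop:green} applies again.

Finally, \eqref{goal} follows because~$\rho_n\le C\rho_{n+1}\le C\rho(t)$ for~$t\in[n,n+1]$.\qed

\section{Satisfiability of the assumptions}\label{sec:sat}
We return to system~\eqref{sys}.

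\subsection{Satisfiability of Assumptions~\ref{ass:A} and~\ref{ass:rc}}
Let~$H=\rmL^2(\Omega)$. Let~$V=W^{1,2}_0(\Omega)$ in the Dirichlet case and~$V=W^{1,2}(\Omega)$ in the Neumann case. Set~$\langle Bh,g\rangle=(\nabla h,\nabla g)_{H^d}$ and~$\norm hV^2=\nu\norm{\nabla h}{H^d}^2+\norm hH^2$. Both assumptions hold, with~$C_\rc=\norm a{\rmL^\infty}+\nu^{-1/2}\norm b{\rmL^\infty}$.

\subsection{Satisfiability of Assumption~\ref{ass:F}}\label{ssec:sat-F}
We use rescaled copies of one pattern, as in~\cite[Sect.~4.2]{KMR} and~\cite{Rod}, and include the short verification. Fix a nonempty finite family of pairwise disjoint nonempty open subsets of the unit cube. Let~$\Omega_M$ be the union of those cubes of the grid~$M^{-1}\mathbb Z^d$ that lie in~$\Omega$. The sets~$\omega^j$ are the rescaled copies of the family in these cubes. The sensors are obtained in the same way from a second family, with~$S$ in place of~$M$. If the two families are disjoint from each other, as in the chessboard pattern of~\cite{KMR}, then some ball in~$\Omega$ meets no actuator.

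The projection onto the indicator functions of the pattern does not annihilate constants. Poincar\'e's inequality on the unit cube, rescaled and summed over the cubes, therefore gives
\[
\norm h{\rmL^2(\Omega_M)}^2\le C_P\bigl(M^{-2}\norm{\nabla h}{H^d}^2+\norm{P_{\clU_M}h}H^2\bigr),\qquad h\in V,
\]
where~$C_P$ depends only on the pattern. The measure of~$\Omega\setminus\Omega_M$ tends to zero, and~$V\subset\rmL^q(\Omega)$ for some~$q>2$. By H\"older's inequality there are~$\varepsilon_M\to0$ such that
\[
\norm hH^2\le\varepsilon_M\norm hV^2+C_P\norm{P_{\clU_M}h}H^2,\qquad h\in V.
\]
Thus~$F_1$ in~\eqref{F12} satisfies Assumption~\ref{ass:F} once~$\zeta\varepsilon_M\le1$ and~$2\lambda_1\ge\zeta C_P$. The same argument applies to~$F_2$. Together with Theorem~\ref{thm:stab}, this proves parts~(i) and~(ii) of the Main Result.

\subsection{Satisfiability of Assumption~\ref{ass:k} and decay of the resolvent}\label{ssec:kernels}
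We use three classical facts about~$k\in\rmL^1_\loc$. If~$k$ is nonnegative, nonincreasing, and convex, then it is of positive type~\cite[Ch.~16, Prop.~3.1]{GLS}. Under the same conditions~$r\in\rmL^1(\bbR_+)$, by the Shea--Wainger theorem~\cite{SW}. Hence Theorem~\ref{thm:stab}(b) gives a summable decay rate, uniform in the initial state, for the whole class of kernels in~\cite[Eq.~(4.6)]{KMR}. Thirdly, if~$k$ is completely monotone, then~$r$ is completely monotone and integrable~\cite[Ch.~5, Thm.~3.1]{GLS}.

The next lemma is a standard Tauberian computation.

\begin{lemma}\label{lem:kernels}
Let~$k\in\rmL^1_\loc$ be completely monotone. Suppose that~$k$ is regularly varying with index~$-p<0$, or that~$k(1+\cdot)$ is a subexponential rate. Then the function~$\rho_k$ in~\eqref{rhok} is a subexponential rate, $r=O(\rho_k)$, and~$r$ is not~$o(\rho_k)$.
\end{lemma}
\begin{proof}
Let~$K(t)\coloneqq\int_0^tk$. The function~$\rho_k$ is nonincreasing. It is integrable because~$k/(1+K)^2$ is the derivative of~$-1/(1+K)$.

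Suppose first that~$k\in\rmL^1(\bbR_+)$. Then~$\rho_k(t)/k(1+t)$ has a positive limit. So~$\rho_k$ is a subexponential rate, by hypothesis or by Remark~\ref{rem:rates}. By~\eqref{env-conv} and~\eqref{env-low}, the envelope of~$\Id+\kappa k*$ is~$O(\rho_k)$ but not~$o(\rho_k)$. Lemma~\ref{lem:wiener}, applied to this operator and to its inverse~$\Id-r*$, shows that the same holds for~$\env(r*)$. Since~$r$ is nonnegative and nonincreasing, \eqref{env-conv} and~\eqref{env-low} transfer both properties to~$r$.

Suppose now that~$k\notin\rmL^1(\bbR_+)$, so that~$k$ is regularly varying with~$0<p\le1$. We recall the following facts for~$U(t)=\int_0^tf$, with~$f\ge0$ \cite[Sects.~1.5.6 and~1.7]{BGT}.
\begin{itemize}
\item If~$f$ is regularly varying with index~$\beta-1\ge-1$, then~$U$ is regularly varying with index~$\beta$. If~$\beta>0$, then~$tf(t)\sim\beta U(t)$.
\item The last relation also holds if~$f$ is monotone and~$U$ is regularly varying with index~$\beta>0$.
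\item If either~$U(t)$ or~$\widehat f(1/t)$ is regularly varying with index~$\beta\ge0$, then~$\widehat f(1/t)\sim\Gamma(1+\beta)U(t)$.
\end{itemize}
By the first fact, $\rho_k$ is regularly varying, hence a subexponential rate. Taking~$f=k$ and~$f(t)=tk(t)$, we obtain
\[
\widehat k(1/t)\sim\Gamma(2-p)K(t),\qquad-\widehat k'(1/t)\sim\Gamma(2-p)t^2k(t).
\]
Since~$\widehat r=\kappa\widehat k/(1+\kappa\widehat k)$ and~$K(t)\to\infty$,
\[
\int_0^\infty\rme^{-s/t}sr(s)\,\rmd s=\frac{-\kappa\widehat k'(1/t)}{(1+\kappa\widehat k(1/t))^2}\sim\frac{t^2k(t)}{\kappa\Gamma(2-p)K(t)^2}.
\]
The right-hand side is regularly varying with index~$p$. By the third fact it is asymptotic to~$\Gamma(1+p)\int_0^tsr(s)\,\rmd s$. The second fact, for~$f(\sigma)=r(\sqrt{2\sigma})$, gives~$t^2r(t)\sim p\int_0^tsr(s)\,\rmd s$. We conclude that
\[
r(t)\sim\frac{\rho_k(t)}{\kappa\,\Gamma(p)\Gamma(2-p)}.\qedhere
\]
\end{proof}

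\section{Optimality of the decay rates}\label{sec:opt}
Fix an open ball~$D\subset\Omega$. A \emph{$D$-trajectory} is a weak solution of~\eqref{sys-a}--\eqref{sys-b} in which the control term is replaced by an arbitrary function in~$\rmL^2_\loc(\bbR_+;H)$ that vanishes on~$D$. No bound is imposed on this function, and its values need not lie in a finite-dimensional space. The $D$-trajectories form a vector space.

\begin{theorem}\label{thm:opt}
Let~$k\in\rmL^1_\loc$ be completely monotone, let~$a$ and~$b$ be essentially bounded, and let~$\rho$ be a subexponential rate.
\begin{enumerate}
\item[\rm(a)] If~$r$ is not~$O(\rho)$, then the initial states of the $D$-trajectories with~$\|\rme^{\delta\,\cdot}y\|_n=O(\rho_n)$ form a meagre subset of~$H$.
\item[\rm(b)] If~$r$ is~$O(\rho)$ but not~$o(\rho)$, then the initial states of the $D$-trajectories with~$\rme^{\delta t}\norm{y(t)}{\rmL^2(D)}=o(\rho(t))$ form a meagre subset of~$H$.
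\end{enumerate}
\end{theorem}

Replacing~$y$ by~$\rme^{\delta t}y$ and~$a$ by~$a-\delta$, we may assume that~$\delta=0$. Recall that~$r$ is nonnegative, nonincreasing, and integrable. Fix balls~$D_0\Subset D_1\Subset D$.

The idea is to find trajectories whose initial state is of order one in~$D_0$, but whose integral in time is small there. Such a trajectory acts on the memory like an impulse, and the response to an impulse is~$r$. The next lemma produces them as differences.

\begin{lemma}\label{lem:compact}
Let~$k$, $a$, $b$, and~$\rho$ be as in Theorem~\ref{thm:opt}, and let~$\delta=0$. Let~$(y^j)$ be $D$-trajectories with~$\norm{y^j(t)}{\rmL^2(D)}\le N\rho(t)$ for all~$j$ and~$t$. After passing to a subsequence and relabeling, the sequences
\[
Z^j_n\coloneqq\norm{y^{j+1}-y^j}{\rmL^1(I_n;W^{1,2}(D_0))}
\]
satisfy~$\norm{Z^j}1\to0$ as~$j\to\infty$. If moreover~$r=O(\rho)$, and~$\norm{y^j(t)}{\rmL^2(D)}=o(\rho(t))$ for each~$j$, then also~$[Z^j]\to0$.
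\end{lemma}
\begin{proof}
\emph{Step 1: localization.} We use Section~\ref{ssec:model} with the spaces~$H_D=\rmL^2(D)$ and~$V_D=W^{1,2}_0(D)$, the invertible operator~$B_D=-\Delta\colon V_D\to V_D'$, and
\[
\clA=\nu B_D+(1+a+c_0)\Id+b\cdot\nabla.
\]
The constant~$c_0$ is so large that~\eqref{coercive} holds. Let~$\Theta$ be given by Proposition~\ref{prop:green}.

For~$\chi\in C_c^\infty(D)$ we have~$-\chi\Delta y=B_D(\chi y)+\Lambda y$, where~$\Lambda y\coloneqq2\nabla\cdot(y\nabla\chi)-y\Delta\chi$. Hence, for every $D$-trajectory~$y$, the function~$\xi=\chi y$ solves~\eqref{model} with
\begin{equation}\label{loc}
\begin{gathered}
g=B_D^{-1}\Lambda y,\qquad f=c_0\chi y+y\,b\cdot\nabla\chi-\nu\Lambda y,\\
\norm{g(t)}{V_D}+\norm{f(t)}{V_D'}\le C\norm{y(t)}{\rmL^2(\supp\chi)}.
\end{gathered}
\end{equation}

Take first~$\chi=1$ on~$D_1$. By~\eqref{green} and~\eqref{loc}, $(\chi y^j)$ is bounded in~$\rmL^2(0,\tau;V_D)$ for each~$\tau$. By the equation, its time derivative is bounded in~$\rmL^2(0,\tau;V_D')$. The Aubin--Lions lemma and a diagonal argument give a subsequence along which~$y^j$ converges in~$\rmL^2(D_1\times(0,\tau))$ for every~$\tau$, and~$y^j(0)$ converges weakly in~$H_D$.

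From now on we write~$y\coloneqq y^{j+1}-y^j$ and omit the index~$j$. Arrows denote limits as~$j\to\infty$. The sequence~$Y_n\coloneqq\norm y{\rmL^2(D_1\times I_n)}$ is bounded by~$2N\rho_n$, so dominated convergence gives
\begin{equation}\label{Ysmall}
\norm Y1\to0.
\end{equation}

\emph{Step 2: the initial layer.} Take now~$\chi\in C_c^\infty(D_1)$ with~$\chi=1$ on~$D_0$, and let~$\psi\coloneqq E(\chi y(0),0)$. By~\eqref{E-decay}, $\|\psi\|_n\le C\epsilon_n$. The map~$\xi_0\mapsto E(\xi_0,0)$ is compact from~$H_D$ to~$\rmL^2(0,\tau;H_D)$, again by the Aubin--Lions lemma, and~$\chi y(0)$ tends weakly to zero. Multiplying~\eqref{E-energy} by~$t$ and integrating, we get
\[
c\int_0^\tau t\norm\psi{V_D}^2\,\rmd t\le\int_0^\tau\norm\psi{H_D}^2\,\rmd t\to0.
\]
Thus~$\psi\to0$ in~$\rmL^1(\sigma,\tau;V_D)$ whenever~$0<\sigma<1<\tau$. The intervals~$(0,\sigma)$ and~$(\tau,\infty)$ contribute at most~$C(\sqrt\sigma+\rme^{-c\tau/2})$ to the~$\rmL^1$ norm. Therefore
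\begin{equation}\label{Xsmall}
\norm X1\to0,\qquad\text{where}\quad X_n\coloneqq\norm\psi{\rmL^1(I_n;V_D)}\le C\epsilon_n.
\end{equation}

Let~$W_n\coloneqq\norm{r*\psi}{\rmL^2(I_n;V_D)}$. Splitting~$r$ at~$\sigma\in(0,1)$ and using its monotonicity, we find
\begin{equation}\label{W}
W_n\le C\epsilon_n\int_0^\sigma r\,\rmd t+(r^\sigma*X)_n,\qquad r^\sigma_n\coloneqq r(\max\{\sigma,n-1\}).
\end{equation}
The sequence~$r^\sigma$ is summable. Letting first~$j\to\infty$ and then~$\sigma\to0$ gives
\begin{equation}\label{Wsmall}
\norm W1\to0.
\end{equation}

\emph{Step 3: the remainder.} By~\eqref{resolvent}, $\eta k*\psi=\nu r*\psi+\eta k*(r*\psi)$. Hence~$\chi y-\psi$ solves~\eqref{model} with zero initial state and with~$f$ and~$g$ from~\eqref{loc} replaced by
\[
f-\nu B_D(r*\psi)\qquad\text{and}\qquad g+r*\psi.
\]
Proposition~\ref{prop:green} yields
\begin{equation}\label{Z}
Z\le C\bigl(X+\Theta*(Y+W)\bigr).
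\end{equation}
By~\eqref{Ysmall}, \eqref{Xsmall}, and~\eqref{Wsmall}, $\norm Z1\to0$.

Under the additional hypotheses we have~$[\Theta]<\infty$, $[r^\sigma]<\infty$, and~$[X]=[Y]=0$. Lemma~\ref{lem:seq}(i) and~\eqref{W}, with~$\sigma=\frac12$, give~$[W]\le C\norm X1$. The same lemma and~\eqref{Z} then give
\[
[Z]\le C\bigl(\norm X1+\norm Y1+\norm W1\bigr)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For~$N\in\bbN$, let~$\clS_N$ be the set of initial states of the $D$-trajectories that decay as in~(a), respectively~(b), and satisfy~$\norm{y(t)}{\rmL^2(D)}\le N\rho(t)$ for all~$t\ge0$. The set in the theorem is the union of the~$\clS_N$. We show that the restrictions to~$D_0$ of the elements of~$\clS_N$ form a totally bounded subset of~$\rmL^2(D_0)$. Then the closure of~$\clS_N$ contains no ball of~$H$, and the theorem follows.

Suppose otherwise. Then there are~$c_1>0$ and a sequence~$(y^j)$ of such trajectories with
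\[
\norm{y^i(0)-y^j(0)}{\rmL^2(D_0)}\ge2c_1\qquad\text{for }i\ne j.
\]
Pass to the subsequence in Lemma~\ref{lem:compact}, and let~$y\coloneqq y^{j+1}-y^j$. Choose~$\phi\in C_c^\infty(D_0)$, depending on~$j$, with~$\norm\phi H=1$ and~$(y(0),\phi)_H\ge c_1$. Define the scalar functions
\[
\alpha_0\coloneqq(y,\phi)_H,\qquad\alpha_1\coloneqq\bigl((1+a)y+b\cdot\nabla y,\phi\bigr)_H,\qquad\alpha_2\coloneqq-\nu(y,\Delta\phi)_H,
\]
and extend them by zero to negative times. They satisfy
\begin{equation}\label{alpha}
|\alpha_0|+|\alpha_1|\le C\norm y{W^{1,2}(D_0)},\qquad|\alpha_2|\le C_j\norm y{\rmL^2(D)},
\end{equation}
where~$C$ does not depend on~$j$. Testing the equation with~$\phi$ gives~$\dot\alpha_0+\alpha_1+\alpha_2+\kappa k*\alpha_2=0$, that is,
\begin{equation}\label{scalar}
\alpha_2=-(\dot\alpha_0+\alpha_1)+r*(\dot\alpha_0+\alpha_1).
\end{equation}
We convolve this identity with~$1_{I_0}$. Observe that
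\[
1_{I_0}*(\dot\alpha_0+\alpha_1)=\varphi-\alpha_0(0)1_{I_0},\qquad\varphi\coloneqq\alpha_0-\alpha_0(\cdot-1)+1_{I_0}*\alpha_1.
\]
For~$t>1$, identity~\eqref{scalar} thus becomes
\begin{equation}\label{impulse}
\alpha_0(0)\int_{t-1}^tr\,\rmd s=-(1_{I_0}*\alpha_2)(t)-\varphi(t)+(r*\varphi)(t).
\end{equation}

Let~$x_n\coloneqq\int_{I_n}r\,\rmd t$ and~$\varphi_n\coloneqq\int_{I_n}|\varphi|\,\rmd t$. Since~$r(n+1)\le x_n\le r(n)$, the function~$r$ is~$O(\rho)$ exactly when~$[x]<\infty$, and~$o(\rho)$ exactly when~$[x]=0$. For~$t\in I_n$ with~$n\ge1$, the left-hand side of~\eqref{impulse} is at least~$c_1x_n$. Moreover,
\[
\int_{I_n}|r*\varphi|\,\rmd t\le\sum_{i\le n}\varphi_i(x_{n-i}+x_{n-i-1}).
\]
Integrating~\eqref{impulse} over~$I_n$, we arrive at
\begin{equation}\label{renewal}
x\le p+q+q*x,\qquad q_n\coloneqq\frac{\varphi_n+\varphi_{n-1}}{c_1},
\end{equation}
where~$p_0\coloneqq x_0$ and~$p_n\coloneqq c_1^{-1}\int_{n-1}^{n+1}|\alpha_2|\,\rmd t$ for~$n\ge1$. By~\eqref{alpha}, $\varphi_n\le C(Z^j_n+Z^j_{n-1})$. Hence
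\[
\norm q1\le C\norm{Z^j}1,\qquad[q]\le C[Z^j],
\]
with~$C$ independent of~$j$. The sequence~$x$ does not depend on~$j$.

In case~(a), the assumed decay gives~$[p]<\infty$ and~$[q]<\infty$ for each~$j$. For large~$j$ we have~$\norm q1<1$. Then~\eqref{renewal} and Lemma~\ref{lem:seq}(ii) give~$[x]<\infty$, contrary to the hypothesis.

In case~(b), we have~$0<[x]<\infty$, and~$[p]=0$ for each~$j$ by~\eqref{alpha}. Now~\eqref{renewal} and Lemma~\ref{lem:seq}(i) give
\[
[x]\le(1+\norm x1)[q]+\norm q1[x].
\]
By Lemma~\ref{lem:compact} the right-hand side tends to zero as~$j\to\infty$, which is again a contradiction.
\end{proof}

In the two corollaries below we consider~\eqref{sys} with the operators~\eqref{F12}. We suppose that they satisfy Assumption~\ref{ass:F}, and that some ball~$D\subset\Omega$ meets no actuator. The first corollary contains part~(iii) of the Main Result.

\begin{corollary}\label{cor:sharp}
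Let~$k$ be as in Lemma~\ref{lem:kernels}. Then~\eqref{goal} holds with~$\rho=\rho_k$. For all~$y_0$ outside a meagre subset of~$H$, every $D$-trajectory starting at~$y_0$ satisfies
\[
\limsup_{t\to\infty}\rme^{\delta t}\rho_k(t)^{-1}\norm{y(t)}{\rmL^2(D)}>0.
\]
In particular, for the Riesz kernel~\eqref{riesz},
\[
\norm{(z,y)(t)}{H\times H}\le C(1+t)^{-1-\gamma}\norm{(z_0,y_0)}{H\times H},
\]
and for~$y_0$ outside a meagre set no input~$u\in\rmL^2_\loc$ gives~$\norm{y(t)}H=o(t^{-1-\gamma})$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:kernels} with Theorems~\ref{thm:stab}(c) and~\ref{thm:opt}(b).
\end{proof}

The second corollary needs no regular variation. For completely monotone kernels, the explicit feedback attains, in the energy norm, every subexponential rate that can be attained at all.

\begin{corollary}\label{cor:iff}
Let~$k\in\rmL^1_\loc$ be completely monotone and let~$\rho$ be a subexponential rate. The following are equivalent.
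\begin{enumerate}
\item[\rm(i)] The resolvent satisfies~$r=O(\rho)$.
\item[\rm(ii)] The solutions of~\eqref{CL} satisfy~\eqref{est-Theta} with~$\Theta_n=C\rho_n$.
\item[\rm(iii)] For each~$y_0\in H$, some input~$u\in\rmL^2_\loc$ in~\eqref{sys} gives~$\|\rme^{\delta\,\cdot}y\|_n=O(\rho_n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:stab}(c), (i) implies~(ii). The closed-loop input shows that~(ii) implies~(iii). By Baire's theorem~$H$ is not meagre, so~(iii) implies~(i) by Theorem~\ref{thm:opt}(a).
\end{proof}

\section{Static output-based feedback}\label{sec:static}
When the sensors coincide with the actuators, the observer can be dropped~\cite[Sect.~7]{KMR}. The input~$u_j=-\lambda_1|\omega^j|^{-1}w_j$, with~$|\omega^j|$ the measure of~$\omega^j$, gives the control forcing~$-F_1y$. The resulting equation is~\eqref{CL} with~$z_0=0$. Hence Theorem~\ref{thm:stab} and Corollaries~\ref{cor:sharp} and~\ref{cor:iff} apply to it under the same hypotheses. In this case the rates in Table~\ref{tab} are attained by a controller that stores no history and uses no knowledge of~$\eta$ or~$k$.

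\section{Final remarks}\label{sec:final}

\subsection{On the memory terms}
The upper bounds are proven for convolution kernels of positive type. The lower bounds use that~$r$ is nonnegative and nonincreasing, and we do not know whether Corollary~\ref{cor:iff} extends to all nonnegative, nonincreasing, convex kernels. For the exponential kernel we have not determined the best rate of~\eqref{CL}. The constant in~\eqref{goal} comes from the Bochner--Phillips theorem and is not explicit.

\subsection{On nonlinear dynamics}
Replace~$ay+b\cdot\nabla y$, in the plant and in the observer, by a measurable term~$\mathcal N(x,t,y,\nabla y)$. Suppose that~$\mathcal N(x,t,0,0)=0$ and that~$\mathcal N$ is globally Lipschitz in~$(y,\nabla y)$, uniformly in~$(x,t)$. Along a weak solution, the nonlinear terms in the equations for~$y$ and~$z$ can be written as~$a_1y+b_1\cdot\nabla y$ and~$a_2z+b_2\cdot\nabla z$, with coefficients bounded by the Lipschitz constant. The proof in Section~\ref{ssec:proof} allows different operators~$A_\rc$ in the two equations, and its constants depend only on their common bound. So, if Assumption~\ref{ass:F} holds for this bound, the estimates of Theorem~\ref{thm:stab} hold for every weak solution of the nonlinear closed loop. Polynomial nonlinearities are not covered by this argument.

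\end{document}
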